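# Optimal peristaltic gaits for fast, spatially periodic soft crawlers with dry friction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Soft crawlers are commonly driven by peristaltic waves, and an approximate analysis of a two-segmented crawler suggests that they should be driven at resonance. We test both principles on a viscoelastic continuum crawler with inertia, dry friction and spatially periodic motion. We minimize mean-square force plus a strain penalty at a prescribed average speed, over all waveforms and all periods. For sufficiently large speeds, the answer depends on a sharp threshold in the ratio of forward to backward friction. At or above the threshold, a traveling wave is the exact global optimum, and it is unique up to symmetry. Without a strain penalty, the threshold is $1/3$ and this wave travels exactly at the speed of sound of the body. Below the threshold, every traveling wave is outperformed by a gait that alternates peristaltic bursts with coasting. In that regime we find the optimal cost to leading order and the exact order of the next term.

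## I. Introduction

Many limbless animals move by passing waves of contraction along their bodies, and many soft robots imitate them [1], [2]. A principled approach to gait design should explain when such a wave is the best use of the actuators. It should also provide the shape and the speed of the wave.

Shen, Leonard, Bamieh and Arbelaiz [3] studied gait design for a crawler with two segments. Within a describing function approximation, they found that sinusoidal forcing is most effective at the natural frequency of the body. They then posed an Optimal Periodic Control (OPC) problem that trades speed against force and strain, and treated it numerically through first-order conditions. They named optimal peristaltic waves for multi-segmented bodies, and controllers based on spatially invariant systems [4], as directions for further work.

Other optimal gaits of two-body systems with dry friction appear in [5], [6]. For long bodies, the closest results we know are those of Agostinelli, Alouges and DeSimone [7] and of Recho and Truskinovsky [8]; see also [9]. In [7], [8], traveling waves emerge as optimal gaits when inertia is neglected and deformations are small. The optimization then becomes a quadratic problem, in which neither resonance nor sticking occurs.

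We study the objective of [3] for a spatially periodic continuum crawler, keeping inertia and the full stick–slip friction law. There are two main results. Both hold for all average speeds $V$ above a finite value, which we do not compute.

First, at or above an explicit friction threshold, *a traveling wave is exactly optimal among all periodic gaits*, and it is the only optimum up to symmetry. Its speed obeys a *matching condition*. It equals the speed of sound when only force is penalized, and it is supersonic when strain is penalized too.

Second, *the threshold is sharp*. Below it, a burst-and-coast gait beats every traveling wave at leading order. Any gait whose cost is within $O(V^{4/3})$ of the infimum has a period of order at least $V^{2/3}$.

Several of the underlying ideas have precedents. Certifying optimality by a storage function comes from dissipativity theory [10], [11]. Tracking a moving phase is standard in the stability theory of waves [12]. Benefits of intermittent propulsion are known for fish and for vehicles [13], [14], and intermittent sliding is studied in [15]. The exponent $2/3$ arises from the same kind of balance as in [16].

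§II presents the model and the OPC problem. §III proves optimality of the traveling wave. §IV treats the burst-and-coast regime and gives an explicit case study, and §V concludes. Four technical lemmas are proved in the Appendix.

## II. Model of the crawler dynamics

### A. Continuum crawler

The continuum counterpart of a chain of the segments in [3] is
$$\rho\,u_{tt}=(E\,u_x+b\,u_{xt}+f)_x+A_\sigma\sigma .$$
Here $u$ is the displacement, $f$ is the internal actuation force, and $\rho,E,b>0$ are the density, stiffness and viscosity. All fields have spatial period $\Lambda$. This describes a closed body, or an infinite body whose motion repeats in space.

We use the piecewise constant friction law of [3], completed to allow sticking:
$$\sigma=-\Delta\ \text{ if } u_t>0,\qquad \sigma\in[-\Delta,1]\ \text{ if } u_t=0,\qquad \sigma=1\ \text{ if } u_t<0 .$$
The parameter $\Delta>0$ is the ratio of forward to backward friction.

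### B. Non-dimensional dynamics

We measure length in units of $\Lambda$ and time in units of $\Lambda\sqrt{\rho/E}$, so that the speed of sound is $1$. The unit of force is $(1+\Delta)A_\sigma\Lambda$, and the unit of displacement is $(1+\Delta)A_\sigma\Lambda^2/E$. Two dimensionless groups remain:
$$\zeta:=\frac{b}{\Lambda\sqrt{E\rho}},\qquad q:=\frac{\Delta}{1+\Delta}.$$
The velocity $v=u_t$ and the strain $s=u_x$ satisfy, on $\mathbb T=\mathbb R/\mathbb Z$,
$$s_t=v_x,\qquad v_t=(s+\zeta v_x+f)_x+\theta-q, \tag{1}$$
$$0\le\theta\le1,\qquad \theta=0\ \text{ where }v>0,\qquad \theta=1\ \text{ where }v<0. \tag{2}$$
Since $\theta$ is nonincreasing in $v$, the energy of the difference of two solutions with the same input cannot grow. The input and the initial state therefore determine the motion.

*Notation.* We identify $\mathbb T$ with $[-\frac12,\frac12)$. The inner product and norm of $L^2(\mathbb T)$ are $(\cdot,\cdot)$ and $\|\cdot\|$, and $\langle\cdot\rangle$ is the average over a time period. For a function $g$ on $\mathbb T$, we set
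$$\bar g=\int g\,dx,\qquad \hat g=\int g\,e^{-2\pi ix}dx,\qquad \tau_ag=g(\cdot-a),\qquad g^\pm=\max\{\pm g,0\}.$$
If $\bar g=0$, then $\partial^{-1}g$ is its primitive of zero mean. We also write
$$w:=v-\bar v,\qquad m:=\bar\theta,\qquad \Sigma:=\partial^{-1}(\theta-m).$$
Thus $\bar v$ is the speed of the center of mass, and $m$ measures how much of the body grips the ground.

A time is *anchored* if $\bar v>0$ and $m>0$. It is *coasting* if $\bar v>0$ and $m=0$, and *backward* if $\bar v\le0$. The set of coasting times is denoted by $\mathcal C$.

### C. Problem formulation

A *gait* is a distributional solution $(v,s,f,\theta)$ of (1)–(2) with some time period $T>0$. We require that $\bar s=0$ and that $v,v_x,s,f$ be square integrable over a period. The speed of the gait is $V=\langle\bar v\rangle$.

The counterpart of the objective in [3] is
$$\mathcal J=V-\alpha\langle\|f\|^2\rangle-\beta\langle\|s\|^2\rangle ,\qquad \alpha>0,\ \beta\ge0 .$$
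With $\nu:=\beta/\alpha$, maximizing $\mathcal J$ reduces to the following *OPC problem*:
$$\text{minimize }\ \mathcal E:=\langle\|f\|^2+\nu\|s\|^2\rangle\ \text{ over all gaits of speed }V. \tag{3}$$
The period is free, and $\mathcal E_{\rm opt}(V)$ denotes the infimum.

A large $V$ means that friction removes little of the body's momentum while sound crosses one spatial period. Constants implied by $\lesssim$ and $O(\cdot)$ depend only on $(\zeta,\nu,q)$ unless stated otherwise. In particular, they do not depend on the gait or its period.

## III. Above a friction threshold, fast crawling by a traveling wave is optimal

### A. Wave profiles and the threshold

For a trial wave speed $c>0$, set
$$\delta:=c-\frac1c,\qquad B:=\delta^2+\frac{\nu}{c^2},\qquad \mathcal Q(g):=\zeta^2\|g_x\|^2+B\|g\|^2 .$$
We also write $\mathcal Q(\cdot,\cdot)$ for the associated bilinear form. The coefficient $B$ is smallest when $c$ equals
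$$\gamma:=(1+\nu)^{1/4}.$$
Throughout, $c$ lies in a small fixed neighborhood of $\gamma$.

For $0<L\le1$, let $\psi_L$ and $\chi_L$ be the continuous functions that vanish for $|y|\ge L/2$ and solve
$$-\zeta^2\psi_L''+B\psi_L=1,\qquad -\zeta^2\chi_L''+B\chi_L=y\qquad\text{for }|y|<L/2 .$$
Then $\psi_L$ is even and $\chi_L$ is odd. Define
$$S(L):=\int\psi_L=\mathcal Q(\psi_L),\qquad U(L):=\int y\chi_L=\mathcal Q(\chi_L),\qquad h(m):=\frac1{S(1-m)}-B .$$
Finally, let $\Sigma_L:=\partial^{-1}(1_{\{|y|>L/2\}}-1+L)$. This sawtooth equals $-(1-L)y$ for $|y|\le L/2$, and $\|\Sigma_L\|^2=L^2(1-L)^2/12$.

**Lemma 1 (Friction threshold).** *We have $h>0$, $h''\gtrsim1$ and $-(L/S(L))'\gtrsim1$. For $c=\gamma$, the function $mh'(m)-h(m)$ is strictly increasing and has a unique zero $q_*\in(0,\frac12)$. If $\nu=0$, then $q_*=\frac14$. For fixed $\zeta$, $q_*\to0$ as $\nu\to\infty$.*

The proof is in Appendix A. For the rest of the paper, we set
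$$p:=\max\{q,q_*\},\qquad \ell:=1-p,\qquad \varphi_0:=\psi_\ell/S(\ell),\qquad \varepsilon:=1/V .$$
The profile $\varphi_0$ has mean one. It is even, nonconstant and nonincreasing in $|y|$, so $\hat\varphi_0>0$.

### B. The matching condition

Suppose $q\ge q_*$, so that $\ell=1-q$. Define the profile
$$\varphi:=\varphi_0+\varepsilon\delta q\,\chi_\ell ,$$
and choose the wave speed $c$ to satisfy the *matching condition*
$$(c^4-\gamma^4)\,\|\varphi-1\|^2=\varepsilon^2q^2\,U(\ell)\,(c^4-1). \tag{4}$$
At $\varepsilon=0$, the value $c=\gamma$ is a simple root. For small $\varepsilon$, the implicit function theorem gives a unique root near $\gamma$, and $c=\gamma+O(\varepsilon^2)$. If $\nu=0$, this root is exactly $c=1$.

**Theorem 2 (Optimal peristaltic wave).** *Let $\zeta>0$, $\nu\ge0$ and $q_*\le q<1$. There is $V_0=V_0(\zeta,\nu,q)$ such that, for every $V\ge V_0$ and with $c$ given by (4),*
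$$\mathcal E_{\rm opt}(V)=\mathcal E_*(V):=h(q)V^2+2\zeta qV+q^2\Big(\frac{\ell^2}{12}-\delta^2U(\ell)\Big). \tag{5}$$
*The minimum is attained by the traveling wave*
$$v=V\varphi(y),\quad s=-\frac{v-V}{c},\quad \theta=1_{\{|y|>\ell/2\}},\quad f=-\delta(v-V)-\zeta v_x-\Sigma_\ell(y), \tag{6}$$
*where $y=x-ct\in\mathbb T$. Every optimal gait is a translate of (6) or of its mirror image $(v,-s,-f,\theta)(-x,t)$.*

### C. A cost identity and two estimates

This subsection applies to every $q\in(0,1)$. When $q<q_*$, we take $c=\gamma$.

In all proofs we divide $v,s,f$ by $V$. Then $\langle\bar v\rangle=1$, and the friction term in (1) becomes $\varepsilon(\theta-q)$. Integrating in $x$ gives $\bar v'=\varepsilon(m-q)$. Hence
$$\langle g(\bar v)(m-q)\rangle=0\quad\text{for every continuous }g. \tag{7}$$

*Off-resonance force.* Define the zero-mean function $R$ by
$$f-\bar f=R+(c^2-1)s-\zeta v_x-\varepsilon\Sigma. \tag{8}$$
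The remaining dynamics are
$$s_t=w_x,\qquad w_t=(c^2s+R)_x. \tag{9}$$
Thus $R=0$ exactly when $(w,s)$ is a free wave with sound speed $c$. The right- and left-moving parts $r_\pm:=(w\mp cs)/2$, and their first Fourier coefficients $z_\pm:=\hat r_\pm$, satisfy
$$(\partial_t\pm c\,\partial_x)r_\pm=\tfrac12R_x,\qquad z_\pm'=\mp2\pi ic\,z_\pm+\pi i\hat R. \tag{10}$$

*Cost identity.* By (9), the space–time Fourier coefficients of $w$ and $R$ at $e^{i(kx+\omega t)}$, $k\ne0$, are those of $s$ multiplied by $\omega/k$ and by $\omega^2/k^2-c^2$. Parseval's identity gives
$$\langle(s,v_x)\rangle=\langle(R,v_x)\rangle=0,\qquad c^2\langle\|s\|^2\rangle=\langle\|w\|^2-(R,s)\rangle. \tag{11}$$
Since $\theta v=-v^-$, integration by parts and (7) give
$$\langle(\Sigma,v_x)\rangle=\langle m\bar v+\|v^-\|_{L^1}\rangle=q+\langle\|v^-\|_{L^1}\rangle. \tag{12}$$
Square (8) and use (11)–(12). With $A:=2(c^2-1)-B=(c^4-\gamma^4)/c^2$, we obtain
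$$\begin{aligned}\frac{\mathcal E}{V^2}={}&2\varepsilon\zeta q+\big\langle\bar f^{\,2}+2\varepsilon\zeta\|v^-\|_{L^1}\big\rangle+\big\langle\|R\|^2+\zeta^2\|v_x\|^2+B\|w\|^2\big\rangle\\&+\big\langle(R,As-2\varepsilon\Sigma)-2\varepsilon\delta(cs,\Sigma)+\varepsilon^2\|\Sigma\|^2\big\rangle .\end{aligned} \tag{13}$$

*Cost of anchoring.* Write the tangent line of $h$ at $p$ as $K+K'(m-q)$, and set $\mu:=qK'-K=ph'(p)-h(p)$.

- If $q\ge q_*$, then $K=h(q)$. Also $\mu\ge-O(\varepsilon^2)$, because $c=\gamma+O(\varepsilon^2)$.
- If $q<q_*$, then $\mu=0$ and $K=qh(q_*)/q_*$.

In both cases $K>0$. Define $D(t)$ by
$$\zeta^2\|v_x\|^2+B\|w\|^2=K+D+\mu\bar v^2\,1_{\mathcal C}+\big[2K(\bar v-1)+K'(\bar v^+)^2(m-q)\big]. \tag{14}$$
The bracket has zero time average by (7). Direct substitution gives
$$D=\zeta^2\|v_x\|^2+B\|w\|^2+\begin{cases}K(\bar v-1)^2&\text{at coasting times,}\\ K+2K|\bar v|&\text{at backward times.}\end{cases} \tag{15}$$

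At an anchored time, let $I$ be a longest arc of $\{v>0\}$, with length $L$ and midpoint $a$. Ties are broken by a fixed measurable rule. Since $\theta=0$ on $I$,
$$\eta:=\|\theta-1_{\mathbb T\setminus I}\|_{L^1}=1-L-m\ge0 .$$
Decompose $v=v_I+n+v_o$. Here $v_o=v\,1_{\mathbb T\setminus I}$, the function $v_I$ is a multiple of $\tau_a\psi_L$, and $n\in H_0^1(I)$ has zero integral. The three terms are $\mathcal Q$-orthogonal. Put $D_0:=D-\mathcal Q(n)$.

**Lemma 3 (Cost of anchoring).** *At almost every anchored time, $D_0\ge\bar v^2[h(m)-K-K'(m-q)]\ge0$, and*
$$(\bar v-1)^2+(m-p)^2+\eta+\|v_o\|_{L^1}+\|v-n-\tau_a\varphi_0\|^2\lesssim D_0. \tag{16}$$

*Cost of coasting.* A crawler that coasts must either restart its wave often or let its speed drift. The next lemma quantifies this.

**Lemma 4 (Cost of coasting).** *Let $1\lesssim\varrho\lesssim1$. Let $X\ge0$ be $T$-periodic and integrable over a period, with*
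$$\|R\|^2+\min\{1,(\bar v-1)^2\}+\big(|\hat w|-\varrho(1-1_{\mathcal C})\big)^2\lesssim X. \tag{17}$$
*Then, for small $\varepsilon$,*
$$\langle1_{\mathcal C}\rangle\lesssim\varepsilon^{-2/3}\langle X\rangle,\qquad \min\{\langle1_{\mathcal C}\rangle,1-\langle1_{\mathcal C}\rangle\}\lesssim(1+T)\langle X\rangle. \tag{18}$$

These lemmas are proved in Appendices B and C.

### D. Proof of Theorem 2

*The wave and its cost.* The maximum principle gives $|\chi_\ell|\le\psi_\ell/2$. For small $\varepsilon$, the profile $\varphi$ is therefore positive for $|y|<\ell/2$ and zero elsewhere. Substitution shows that (6) satisfies (1)–(2), with $R=0$, $\bar f=0$ and $cs=-w$. Moreover,
$$\mathcal Q(\varphi)=\frac1{S(\ell)}+\varepsilon^2\delta^2q^2U(\ell),\qquad(\varphi,\Sigma_\ell)=-\varepsilon\delta q^2U(\ell). \tag{19}$$
Inserting these values in (13) gives the cost $\mathcal E_*(V)$.

*Deviation of a competing gait.* Consider any gait of speed $V$. Define its *direction* by $d(t)=1$ if $|z_+|>|z_-|$ and $d(t)=-1$ if $|z_+|<|z_-|$. Either sign may be used at a tie. At anchored times put $n_*:=d\,\varepsilon\delta(1-L)\tau_a\chi_L$, and define
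$$X:=\|R\|^2+\begin{cases}D_0+\mathcal Q(n-n_*)&\text{at anchored times,}\\ D&\text{otherwise,}\end{cases}$$
$$X_1:=X+1_{\mathcal C},\qquad X_2:=X_1+\|cs+dw\|^2 .$$
We will show that the excess cost controls $\langle X\rangle$.

Let $\varphi^d(y):=\varphi(dy)$. At anchored times, $L-\ell=-(m-q)-\eta$ and $\|\Sigma-\tau_a\Sigma_L\|_{L^\infty}\lesssim\eta$. Lemma 3 and the Poincaré inequality then give
$$\|w-\tau_a(\varphi^d-1)\|^2+\|\Sigma-\tau_a\Sigma_\ell\|^2\lesssim X_1. \tag{20}$$
At other times $X_1\gtrsim1+\|w\|^2$ by (15), so (20) holds with $a=0$.

By (15), (16) and (20), the hypothesis (17) holds with $\varrho=|\hat\varphi|$. Hence $\langle X_1\rangle\lesssim\varepsilon^{-2/3}\langle X\rangle$.

Estimate (20) also forces the motion to travel in one direction at a time. Lemma 7 in Appendix D shows that $\langle X_2\rangle\lesssim\langle X_1\rangle$. Therefore
$$\langle X_2\rangle\lesssim\varepsilon^{-2/3}\langle X\rangle. \tag{21}$$

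*Terms that depend only on the profile.* Write the integrand in the second line of (13) as $2\varepsilon\delta d\,(w,\Sigma)+\varepsilon^2\|\Sigma\|^2+Z$, where
$$Z:=(R,As-2\varepsilon\Sigma)-2\varepsilon\delta(cs+dw,\Sigma).$$
At an anchored time, $v_I$ is even about $a$ and $\int_I(x-a)n\,dx=\mathcal Q(n,\tau_a\chi_L)$. Thus
$$(w,\Sigma)=-(1-L)\,\mathcal Q(n,\tau_a\chi_L)+O\big(\|v_o\|_{L^1}+\eta\|w\|\big).$$
The error is $O(X)$ by (16), because $\|w\|\lesssim1+\sqrt X$ and $\eta\lesssim\min\{1,X\}$. Completing the square gives
$$\mathcal Q(n)+2\varepsilon\delta d\,(w,\Sigma)+\varepsilon^2\|\Sigma\|^2=\mathcal Q(n-n_*)+\varepsilon^2N(L)+O(\varepsilon X),$$
where $N(L):=(1-L)^2\big(L^2/12-\delta^2U(L)\big)$.

The function $N$ is smooth on $[0,1]$. By (16), $N(L)=N(\ell)-N'(\ell)(m-q)+O(X)$. Consequently,
$$\|R\|^2+D+2\varepsilon\delta d\,(w,\Sigma)+\varepsilon^2\|\Sigma\|^2=X+\varepsilon^2N(\ell)-\varepsilon^2N'(\ell)(m-q)+O(\varepsilon X_1).$$
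This also holds at non-anchored times, where $X_1\gtrsim1+\|w\|^2$. In addition, $\mu\bar v^21_{\mathcal C}\ge-O(\varepsilon X_1)$ by (15). Averaging and using (7), (13) and (14), we obtain
$$\frac{\mathcal E-\mathcal E_*(V)}{V^2}\ge\langle\bar f^{\,2}\rangle+\langle X\rangle+\langle Z\rangle-O(\varepsilon\langle X_1\rangle). \tag{22}$$

*Storage functions.* The remainder $Z$ is of first order in the distance from the wave, whereas $X$ is of second order. We show that the first-order part of $Z$ has zero time average. This step uses the matching condition.

Fix a smooth cutoff $\xi$, equal to $0$ on $[0,\varrho/4]$ and to $1$ on $[\varrho/2,\infty)$. When $z_+\neq0$, define its phase $a_+$ by $z_+/|z_+|=e^{-2\pi ia_+}\hat\varphi/\varrho$. For a profile $G$ with $\|G\|_{H^1}\lesssim1$, put
$$\tilde G(t):=\xi(|z_+|)\,\tau_{a_+}G,\qquad E_G:=\tilde G_t+c\,\tilde G_x .$$
The map $z_+\mapsto\tilde G$ is $C^1$ into $L^2$ with bounded derivative, and it turns rotations into translations. By (10), $\|E_G\|\lesssim\|R\|$. Where $|z_+|>\varrho/2$, the function $E_G$ is a multiple of $\tau_{a_+}G'$ with coefficient $O(\|R\|)$.

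Let $P_\pm:=\partial^{-1}r_\pm$, so that $\partial_tP_\pm=R/2\mp c\,r_\pm$. Integration by parts gives
$$\begin{aligned}\tfrac{d}{dt}(P_+,\tilde G)&=\tfrac12(R,\tilde G)+(P_+,E_G),\\ \tfrac{d}{dt}(P_-,\tilde G)&=\tfrac12(R+4c\,r_-,\tilde G)+(P_-,E_G).\end{aligned} \tag{23}$$
We apply the second identity to the profile $\Sigma_\ell$, and the first to
$$G:=\frac{A}{c\varepsilon}(\varphi-1)+(1+c^{-2})\Sigma_\ell .$$
This $G$ has zero mean, and it is bounded in $H^1$ because $A=O(\varepsilon^2)$. By (19), the matching condition (4) is equivalent to
$$(G,\varphi-1)=0. \tag{24}$$

Define
$$Z_+:=-\varepsilon(R,\tilde G)-\frac{\varepsilon\delta}{c}\,(R+4c\,r_-,\tilde\Sigma_\ell).$$
We claim that, at almost every time,
$$|(P_+,E_G)|+|(P_-,E_{\Sigma_\ell})|\lesssim X_2,\qquad |Z\,1_{\{d=1\}}-Z_+|\lesssim\varepsilon X_2. \tag{25}$$
Fix a small constant $c_1>0$. There are three cases.

1. *$X_2\ge c_1$.* Then $1+\|w\|^2+\|s\|^2+\|R\|^2\lesssim X_2$, and (25) follows from the Cauchy–Schwarz inequality.

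2. *$X_2<c_1$ and $d=-1$.* Then $r_+=-(cs+dw)/2$ is small, so $|z_+|<\varrho/4$. All terms on the left sides of (25) vanish.

3. *$X_2<c_1$ and $d=1$.* Then $r_-=(cs+w)/2=O(\sqrt{X_2})$, which bounds $(P_-,E_{\Sigma_\ell})$. By (20), $|z_+|>\varrho/2$ and $a_+=a+O(\sqrt{X_2})$ in $\mathbb T$. Up to $L^2$ errors of size $O(\sqrt{X_2})$, both $r_+$ and $-cs$ therefore equal $\tau_{a_+}(\varphi-1)$, and $\Sigma$ equals $\tilde\Sigma_\ell$. By (24),
$$(P_+,\tau_{a_+}G')=-(r_+,\tau_{a_+}G)=O(\sqrt{X_2}),$$
which bounds $(P_+,E_G)$. Finally,
$$Z=-\Big(R,\frac Ac\,\tau_{a_+}(\varphi-1)+2\varepsilon\tilde\Sigma_\ell\Big)-4\varepsilon\delta\,(r_-,\tilde\Sigma_\ell)+O(\varepsilon X_2).$$
This equals $Z_++O(\varepsilon X_2)$, because $1+c^{-2}+\delta/c=2$.

The left sides of (23) have zero average, so (25) gives $|\langle Z\,1_{\{d=1\}}\rangle|\lesssim\varepsilon\langle X_2\rangle$. Mirror reflection reverses $d$ and preserves $Z$ and $X_2$. The same bound therefore holds for $d=-1$, and
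$$|\langle Z\rangle|\lesssim\varepsilon\langle X_2\rangle. \tag{26}$$

*Optimality and uniqueness.* Combining (21), (22) and (26), we find
$$\frac{\mathcal E-\mathcal E_*(V)}{V^2}\ge\langle\bar f^{\,2}\rangle+\big(1-O(\varepsilon^{1/3})\big)\langle X\rangle .$$
For small $\varepsilon$ the right side is nonnegative, which proves (5).

If $\mathcal E=\mathcal E_*(V)$, then $\bar f=0$ and $X=0$ almost everywhere, and so $X_2=0$ by (21). Hence $R=0$, $\bar v=1$ and $cs=-dw$. By Lemma 7, $w=\varphi^d(x-dct-a_0)-1$ with $d$ and $a_0$ constant. Then (20) determines $\Sigma$, and hence $\theta$, and (8) determines $f$. The gait is a translate of (6) or of its mirror image. ∎

Two consequences connect Theorem 2 with [3].

- **The penalized problem.** Fix $\zeta$, $\nu$ and $q\ge q_*$. For small $\alpha$, the maximum of $\mathcal J$ is attained, and every maximizer is one of the waves in Theorem 2. Indeed, gaits with $V<V_0$ have $\mathcal J<V_0$, whereas the wave of speed $2V_0$ has $\mathcal J>V_0$ once $\alpha$ is small. On $[V_0,\infty)$, the continuous function $V-\alpha\mathcal E_*(V)$ tends to $-\infty$ and so attains its maximum.

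- **The optimal frequency.** The optimal gait has $c$ times the fundamental natural frequency of the body, where $c=(1+\beta/\alpha)^{1/4}+O(V^{-2})$. A strain penalty thus shortens the gait, in line with the numerical trend in [3]. The limiting factor varies continuously with $\beta/\alpha$. In the case study of [3], the horizon equals one natural period, so only integer multiples of the natural frequency are admissible there.

## IV. Below the threshold, fast crawling should be intermittent

### A. Burst-and-coast gaits

By (7), every gait has $\langle m\rangle=q$. The cost per unit of grip, $h(m)/m$, is smallest at $m=q_*$. When $q<q_*$, this suggests gripping at level $q_*$ for part of the time and coasting for the rest.

**Theorem 5 (Intermittent peristalsis).** *Let $\zeta>0$, $\nu\ge0$ and $0<q<q_*$. Take $c=\gamma$ and $K=qh(q_*)/q_*$. The following hold for all sufficiently large $V$.*

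1. *The optimal cost satisfies $V^{4/3}\lesssim\mathcal E_{\rm opt}(V)-KV^2\lesssim V^{4/3}$. The upper bound is achieved by a burst-and-coast gait of period $V^{2/3}$.*
2. *Every gait with constant $\bar v$, and in particular every traveling wave, has $\mathcal E\ge h(q)V^2-O(V)$. Moreover, $h(q)>K$.*
3. *Fix $M>0$. Every gait with $\mathcal E\le KV^2+MV^{4/3}$ satisfies*
$$T\gtrsim V^{2/3},\qquad\langle1_{\mathcal C}\rangle=1-\frac q{q_*}+O(V^{-1/3}),$$
$$\Big\langle\min_a\big\|w/V-(1-1_{\mathcal C})\,\tau_a(\varphi_0-1)\big\|^2\Big\rangle\lesssim V^{-2/3}.$$
*In this part, the constants and the required size of $V$ also depend on $M$.*

*Proof.* We again divide $v,s,f$ by $V$.

*Lower bounds.* Now $A=\mu=0$. Put $X:=\|R\|^2+D$. By (15) and Lemma 3,
$$\min_a\|w-(1-1_{\mathcal C})\tau_a(\varphi_0-1)\|^2+\big(m-q_*(1-1_{\mathcal C})\big)^2\lesssim X, \tag{27}$$
and (17) holds with $\varrho=\hat\varphi_0$. By (11) and (27), $\langle\|s\|^2\rangle\lesssim1+\langle X\rangle$. Hence (13) and (14) give
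$$\mathcal E/V^2\ge K+\langle X\rangle-O\big(\varepsilon(1+\langle X\rangle)\big). \tag{28}$$
Since $\langle m\rangle=q$, estimate (27) also gives
$$\langle1_{\mathcal C}\rangle=1-q/q_*+O(\langle X\rangle^{1/2}). \tag{29}$$
So either $\langle X\rangle\gtrsim1$ or $\langle1_{\mathcal C}\rangle\gtrsim1$. In both cases $\langle X\rangle\gtrsim\varepsilon^{2/3}$, by (18). Together with (28), this proves the lower bound in part 1.

If $\bar v$ is constant, then $\bar v=1$ and $m=q$ almost everywhere. Lemma 3 gives $X\ge h(q)-K$, which is positive because $h$ is strictly convex. Part 2 now follows from (28).

Under the hypothesis of part 3, (28) gives $\langle X\rangle\lesssim\varepsilon^{2/3}$. The three conclusions follow from (27), (29) and the second bound in (18).

*Construction of the gait.* Let $T=\varepsilon^{-2/3}$, $T_1=qT/q_*$ and $\lambda=1/\gamma$. Let $\bar v$ be the continuous $T$-periodic function of average $1$ with slope $\varepsilon(q_*-q)$ on $[0,T_1]$ and slope $-\varepsilon q$ on $[T_1,T]$. Its average over $[0,T_1]$ is also $1$, and $|\bar v-1|\le\varepsilon T$.

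Extend $\bar v|_{[0,T_1]}$ affinely to $[-\lambda/2,T_1+\lambda/2]$ and by zero beyond. Call the result $g_0$, and define the envelope
$$g(t):=\gamma\int_{t-\lambda/2}^{t+\lambda/2}g_0(t')\,dt' .$$
Then $g=\bar v$ on $[0,T_1]$, and $g=0$ outside $[-\lambda,T_1+\lambda]$. At distance $r\in(0,\lambda)$ from $[0,T_1]$, we have $g=(1-\gamma r)(\bar v+O(\varepsilon r))$. For small $\varepsilon$, it follows that $0\le g<\bar v$ outside $[0,T_1]$.

Put $\Phi:=\varphi_0-1$. For $-\lambda\le t\le T-\lambda$, set
$$v=\bar v+g(t)\,\Phi(x-\gamma t),\qquad s=\int_{-\lambda}^tg(t')\,\Phi'(x-\gamma t')\,dt' .$$
Let $\theta=1_{\{|x-\gamma t|>\ell/2\}}$ during the burst $[0,T_1]$, with $x-\gamma t$ taken in $\mathbb T$, and let $\theta=0$ otherwise. During the burst, $v=\bar v\,\varphi_0(x-\gamma t)$. At other times, $v\ge\bar v-g>0$. Thus (2) holds, and $\bar v'=\varepsilon(m-q)$.

The function $\Phi'(x-\gamma t')$ integrates to zero over any time interval of length $\lambda$. By Fubini's theorem, $s=0$ for $t\ge T_1+\lambda$, so the motion extends $T$-periodically. Define $R:=\partial^{-1}w_t-\gamma^2s$, and define $f$ by (8) with $\bar f=0$. This yields a gait.

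*Cost of the gait.* Integration by parts gives
$$R=g'(t)\,(\partial^{-1}\Phi)(x-\gamma t)-\gamma\int_{-\lambda}^tg'(t')\,\Phi(x-\gamma t')\,dt' .$$
On $[-\lambda,0]$, the derivative $g'$ is constant up to $O(\varepsilon)$. On $[0,T_1]$, it is a constant of size $O(\varepsilon)$. Since $\Phi$ has zero mean, $R=O(\varepsilon)$ throughout the burst. It is $O(1)$ on the two ramps and zero elsewhere. Also, $s$ is bounded.

Since $\zeta^2\|\Phi'\|^2+B\|\Phi\|^2=h(q_*)$, identity (13) gives
$$\frac{\mathcal E}{V^2}=h(q_*)\langle g^2\rangle+O\Big(\frac1T+\varepsilon\Big)=K+O\Big(\varepsilon^2T^2+\frac1T+\varepsilon\Big)=K+O(\varepsilon^{2/3}).$$
This proves the upper bound in part 1. ∎

### B. A case study: force penalty only

Let $\nu=0$. Then $c=1$ and $h(m)=12\zeta^2/(1-m)^3$. The threshold $q_*=1/4$ corresponds to the friction ratio $\Delta=1/3$, for every value of the damping.

*Steady regime, $\Delta\ge1/3$.* With $\ell=1/(1+\Delta)$ and $y=x-t$, the wave (6) is a parabolic pulse:
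$$v=\frac{6V}{\ell^3}\Big(\frac{\ell^2}4-y^2\Big)^{+},\qquad \mathcal E_*(V)=\frac{12\zeta^2V^2}{\ell^3}+2\zeta qV+\frac{q^2\ell^2}{12}.$$
The force is $f=(12\zeta V/\ell^3+q)\,y$ on the sliding zone $|y|<\ell/2$. It is $f=\ell(\frac12-y)$ on the sticking zone $\ell/2<y<1-\ell/2$.

No point slides backward. The actuator power density $-fv_x$ is nonnegative everywhere, which is an exact counterpart of the positivity of power observed in [3].

Theorem 2 makes this wave optimal for $V\ge V_0$. At lower speeds there is an explicit guarantee.

**Proposition 6 (Explicit optimality gap).** *Let $\nu=0$, $\Delta\ge1/3$ and $V\ge q\ell^3/(12\zeta)$. Then*
$$\mathcal E_*(V)-\frac{q^3\ell^2}{12}\le\mathcal E_{\rm opt}(V)\le\mathcal E_*(V).$$

*Proof.* The parabolic wave is a gait for every $V>0$, which gives the upper bound.

For an arbitrary gait, in rescaled variables, let $W:=\langle\|v_x\|^2\rangle^{1/2}$. Here $c=1$ and $\mu\ge0$, and $D\ge0$ holds for every $\varepsilon$. Averaging (14) gives $W^2\ge12/\ell^3$.

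By (8), (11) and (12), $-\langle(f,v_x)\rangle\ge\zeta W^2+\varepsilon q$. Hence $\sqrt{\mathcal E}/V\ge\zeta W+\varepsilon q/W$. By the assumption on $V$, the right side is increasing in $W$ for $W^2\ge12/\ell^3$. Evaluating it at $W^2=12/\ell^3$ and squaring gives the lower bound. ∎

*Intermittent regime, $\Delta<1/3$.* The gait of Theorem 5 uses a parabolic pulse that travels at the speed of sound and anchors one quarter of the body. The pulse is active for a fraction $4q$ of the time, and $K=1024\,\zeta^2q/9$.

As $V\to\infty$, the ratio of the least cost of a traveling wave to the optimal cost tends to
$$\frac{h(q)}{K}=\frac{27}{256\,q(1-q)^3}.$$
This ratio is about $1.5$ for $\Delta=0.1$ and about $11$ for $\Delta=0.01$. It is unbounded as $\Delta\to0$.

## V. Conclusion

We studied the OPC problem of [3] for a spatially periodic continuum crawler with dry friction, at sufficiently large speeds. A traveling wave is globally optimal if and only if $q\ge q_*$. In that case the optimum is unique up to symmetry, and its wave speed satisfies the exact matching condition (4). For $q<q_*$, which includes strongly anisotropic friction, efficient gaits alternate peristalsis with coasting over long periods.

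Several questions remain open. We have not computed $V_0$, and below the threshold we have not identified an exact minimizer. The proofs also do not cover free ends, finitely many segments, or the smoothed friction law used in the numerical part of [3].

## Appendix

### A. Proof of Lemma 1

Let $\kappa=\sqrt B/\zeta$. Solving for $\psi_L$ gives
$$S(L)=\frac1B\Big(L-\frac2\kappa\tanh\frac{\kappa L}2\Big),\qquad S'(L)=\frac1B\tanh^2\frac{\kappa L}{2}.$$
For $B=0$, these read $L^3/(12\zeta^2)$ and $L^2/(4\zeta^2)$. Since $BS<1$, we have $h>0$. Both $S$ and $LS'-S$ are comparable to $L^3$ on $(0,1]$. Hence $-(L/S)'=(LS'-S)/S^2\gtrsim1$.

The function $S'$ is increasing and log-concave. Since $S''/S'$ decreases,
$$S'(L)=\int_0^LS''\ge S(L)\,\frac{S''(L)}{S'(L)} .$$
With $L=1-m$, and using $S'\ge S/L\ge S$, we get
$$h''=\frac{2S'^2-SS''}{S^3}\ge\frac{S'^2}{S^3}\ge\frac1{S(1)} .$$

It follows that $mh'-h=(mS'-S+BS^2)/S^2$ is strictly increasing. It is negative at $m=0$. It is positive at $m=L=\frac12$, because $LS'>S$. This defines $q_*$.

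For $\nu=0$, the equation $mh'=h$ reads $3m=1-m$. As $\nu\to\infty$, we have $\kappa\to\infty$, and $B(mS'-S+BS^2)\to m^2>0$ for each fixed $m\in(0,1)$. Hence $q_*\to0$. ∎

### B. Proof of Lemma 3

At an anchored time, (14) and $\mathcal Q$-orthogonality give
$$D_0=\mathcal Q(v-n)-\bar v^2\big[B+K+K'(m-q)\big]+K(\bar v-1)^2. \tag{B.1}$$
Let $I_j$ be the arcs of $\{v>0\}$, with lengths $L_j\le L$. By (2), $\sum L_j\le1-m$.

On each $I_j$, the function $v-n$ vanishes at the endpoints and has the same integral as $v$. This integral is the $\mathcal Q$-product of $v-n$ with the translate of $\psi_{L_j}$ supported on $I_j$. Summing over $j$ and applying the Cauchy–Schwarz inequality gives
$$\Big(\int v^+\Big)^2\le\mathcal Q(v-n)\sum_jS(L_j)\le\mathcal Q(v-n)\,(1-m)\frac{S(L)}L .$$
By Lemma 1, $L/S(L)\ge(1-m)/S(1-m)+c_0\eta$ for a constant $c_0>0$. Therefore
$$\mathcal Q(v-n)\ge\big(\bar v+\|v^-\|_{L^1}\big)^2\big(h(m)+B+c_0\eta\big).$$
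Inserting this in (B.1) proves the first assertion. Since $h''\gtrsim1$, it also gives
$$D_0\gtrsim\bar v^2\big((m-p)^2+\eta\big)+\bar v\,\|v^-\|_{L^1}+\|v^-\|_{L^1}^2+(\bar v-1)^2 .$$
Considering $\bar v\ge\frac12$ and $\bar v<\frac12$ separately, we obtain
$$(\bar v-1)^2+(m-p)^2+\eta+\|v^-\|_{L^1}\lesssim D_0 .$$

Now (B.1) gives $\mathcal Q(v-n)\lesssim1+D_0$. Since $v-n$ vanishes somewhere, $\|v-n\|_{L^\infty}\lesssim1+\sqrt{D_0}$. The arcs other than $I$ have total length at most $\eta\le1$. Hence
$$\|v_o\|_{L^1}\lesssim\|v^-\|_{L^1}+\eta\,(1+\sqrt{D_0})\lesssim D_0 .$$

It remains to bound the last term in (16). If $D_0\gtrsim1$, the $L^\infty$ bound suffices. If $D_0$ is small, then
$$\|v_o\|^2\lesssim D_0,\qquad \int v_I=1+O(\sqrt{D_0}),\qquad L=\ell+O(\sqrt{D_0}).$$
The map $L\mapsto\psi_L/S(L)$ is Lipschitz into $L^2$ near $\ell$, and the bound follows. ∎

### C. Proof of Lemma 4

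*Short windows.* On $J=[t_0,t_0+1/c]$, put
$$\Xi(t_0):=\int_JX\,dt,\qquad k(t_0):=c\,|\mathcal C\cap J| .$$
By (10), there are constants $z_\pm^0$ such that, uniformly on $J$,
$$z_\pm(t)=z_\pm^0e^{\mp2\pi ict}+O(\sqrt\Xi). \tag{C.1}$$
Let $g(t):=|z_+^0e^{-2\pi ict}+z_-^0e^{2\pi ict}|$. Since $\hat w=z_++z_-$, hypothesis (17) gives
$$\int_J\big(g-\varrho(1-1_{\mathcal C})\big)^2dt\lesssim\Xi .$$
We claim that
$$\min\{k,1-k\}\lesssim\Xi. \tag{C.2}$$
We may assume $\Xi\le1$. Then $|z_+^0|^2+|z_-^0|^2=c\int_Jg^2\lesssim1$, so $g$ has a bounded Lipschitz constant.

If $g\le2\varrho/3$ on $J$, then $1-k\lesssim\Xi$. If $g\ge\varrho/3$ on $J$, then $k\lesssim\Xi$. Otherwise $g$ spends a time $\gtrsim1$ between $\varrho/3$ and $2\varrho/3$, so $\Xi\gtrsim1$. This proves (C.2).

*Long windows.* For $H\ge1$, put
$$J'=[t_0,t_0+H],\qquad Y:=\int_{t_0-1/c}^{t_0+H+1/c}X\,dt .$$
The average of $Y$ over $t_0$ is $\lesssim H\langle X\rangle$.

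Suppose $Y$ is smaller than a suitable constant. By (C.2), the continuous function $k$ then never equals $\frac12$ on $[t_0-1/c,t_0+H]$. Integrating (C.2) over this interval gives
$$|\mathcal C\cap J'|\lesssim Y\qquad\text{or}\qquad|J'\setminus\mathcal C|\lesssim Y. \tag{C.3}$$

*First bound.* Take $H=\varepsilon^{-2/3}$. In the second alternative of (C.3),
$$\bar v(t)=\bar v(t_0)-\varepsilon q(t-t_0)+O(\varepsilon)\quad\text{on }J'.$$
Then $|\bar v-1|\gtrsim\varepsilon H$ on at least half of $J'$, and (17) gives $Y\gtrsim\varepsilon^2H^3=1$.

So either $Y\gtrsim1$ or the first alternative holds. In both cases $|\mathcal C\cap J'|\lesssim HY$. Averaging over $t_0$ gives $\langle1_{\mathcal C}\rangle\lesssim H\langle X\rangle$.

*Second bound.* Take $H$ to be a multiple of $T$ in $[1,1+T]$. Then $\min\{\langle1_{\mathcal C}\rangle,1-\langle1_{\mathcal C}\rangle\}\lesssim Y$. This follows from (C.3) if $Y$ is small, and is trivial otherwise. Averaging over $t_0$ completes the proof. ∎

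### D. Selection of a direction of travel

**Lemma 7.** *In the setting of §III-D, $\langle\|cs+dw\|^2\rangle\lesssim\langle X_1\rangle$. If $X_1=0$ almost everywhere, then $d$ is constant and $w=\varphi^d(x-dct-a_0)-1$ for a constant $a_0$.*

*Proof.* Let $J=[t_0,t_0+1/c]$ and $\Xi:=\int_JX_1\,dt$. Let $\omega(t)$ be the translate to $J$ of a fixed nonzero smooth bump function supported in $(0,1/c)$.

*A local energy estimate.* Any zero-mean solution $(\check w,\check s)$ of (9), with the same $R$ and the same regularity, satisfies
$$\tfrac d{dt}(\partial^{-1}\check w,\check s)=c^2\|\check s\|^2+(R,\check s)-\|\check w\|^2 .$$
Multiply by $\omega^2$, integrate by parts and apply Young's inequality. This gives
$$\int_J\omega^2\|\check s\|^2dt\lesssim\int_J\big(\|\check w\|^2+\|R\|^2\big)dt. \tag{D.1}$$
We claim that
$$\int_J\omega^2\|cs+dw\|^2dt\lesssim\Xi. \tag{D.2}$$
If $\Xi\gtrsim1$, this follows from (D.1) applied to $(w,s)$, since $\|w\|^2\lesssim1+X_1$.

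*Windows with small deviation.* Suppose $\Xi$ is small, and define $z_\pm^0$ and $g$ as in Appendix C. By (20), $g=\varrho+O(\sqrt\Xi)$ in $L^2(J)$. In particular $z_\pm^0$ are bounded, so $g^2=\varrho^2+O(\sqrt\Xi)$ in $L^2(J)$. Comparing Fourier coefficients on $J$ gives
$$|z_+^0|^2+|z_-^0|^2=\varrho^2+O(\sqrt\Xi),\qquad|z_+^0|\,|z_-^0|\lesssim\sqrt\Xi .$$
By mirror symmetry, we may assume $|z_-^0|\lesssim\sqrt\Xi$ and $|z_+^0|=\varrho+O(\sqrt\Xi)$. Then $d=1$ throughout $J$, by (C.1).

Comparing (C.1) with the first Fourier coefficient in (20), we find a constant $a_0$ such that
$$a(t)=a_0+ct+O\big(\sqrt\Xi+\sqrt{X_1(t)}\big)\quad\text{in }\mathbb T .$$
Put $w_0:=\varphi(x-ct-a_0)-1$. Since $\varphi\in H^1$, estimate (20) gives $\int_J\|w-w_0\|^2dt\lesssim\Xi$.

The pair $(w_0,-w_0/c)$ solves (9) with $R=0$. Applying (D.1) to $(w-w_0,\,s+w_0/c)$ proves (D.2).

*Conclusion.* Averaging (D.2) over $t_0$ proves the first assertion. If $X_1=0$ almost everywhere, the argument shows that $w$ is exactly a wave of the stated form on every window. Overlapping windows must have the same direction and phase, which proves the second assertion. ∎
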